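# Three Steps Suffice: A Short Convergence Proof for Second-Order Deep Unfolding Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kong et al. (2022) states that the deep unfolding network 2NO-LISTA-CS converges at the linear rate $c^2$, where $c=(2s+u-1)\mu$, $s$ is the sparsity, $\mu$ is the coherence and $u$ is a small parameter. We give an elementary proof in three steps: bound each coordinate of the error, add the bounds, and apply induction. The proof allows false positives, covers the stated ranges of the step sizes and momentum coefficients, and slightly improves the constant. The published statement leaves $u$ undefined, so we prove the theorem for every $u$ above an explicit value. With fewer than $s$ false positives, $u=1$ always works, and an example shows that no constant in $[0,1)$ does.

## Introduction

We study the recovery of a signal $x_*\in\mathbb{R}^n$ from the measurements

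$$y=\Phi x_*, \tag{1}$$

where $\Phi\in\mathbb{R}^{m\times n}$, $m<n$, and $Dx_*$ is sparse for a known orthogonal matrix $D$. A classical solver is the iterative shrinkage thresholding algorithm (ISTA) (Daubechies, Defrise, and De Mol 2004). A deep unfolding network treats each iteration of such a solver as a layer with trainable parameters.

### Convergence Theories of Deep Unfolding

Gregor and LeCun (2010) unfolded ISTA into the network LISTA. Chen et al. (2018) proved that LISTA converges linearly under a coherence condition, and Liu et al. (2019) showed that one precomputed weight matrix suffices. These analyses exclude *false positives*, that is, nonzero entries outside the true support. Wu et al. (2020) allowed a prescribed number of them. Chen et al. (2021) analyzed a momentum term placed inside the thresholding function.

Kong et al. (2022) derived 2NO-LISTA-CS from a two-step scheme for ordinary differential equations. Its skip connections lie outside the thresholding function, so a false positive can survive in later layers. Their Theorem 2 asserts linear convergence of this network.

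### Motivation and Main Contributions

That theorem couples many parameters, which leads to the following question:

*Can it be deduced directly from a bound on a single coordinate of a single layer?*

We show that it can. Our contributions are as follows.

- We give a short, self-contained proof. It needs no separate induction on supports, no subgradients and no solution of a second-order recurrence.
- We give explicit admissible values of $u$. For fewer than $s$ false positives, we show that $u=1$ is the best nonnegative constant.
- We show that the hypotheses must take the basis $D$ into account, and we treat both natural ways of doing so.

Kong et al. defer both their proof and the definition of $u$ to an appendix. It is absent from the proceedings version, and we were unable to obtain it. We therefore cannot compare the two proofs line by line, or compare their $u$ with ours. The precise coverage is described after Theorem 1.

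## Related Work

### LISTA and Its Standard Analysis

Let $\eta_\theta(a)=\operatorname{sign}(a)(|a|-\theta)_+$, applied entrywise. A LISTA layer is

$$x_{t+1}=\eta_{\theta_t}\big(x_t+W(y-\Phi x_t)\big).$$

The simplest earlier proof that we know in this family is that of Chen et al. (2018); Melnyk and Neumayer (2026) give a recent exposition. It first shows by induction that no false positive occurs. It then sums the errors over the true support and obtains the rate $(2s-1)\mu$. We take the coordinatewise use of coherence from that proof.

The false-positive budget in Definition 2 is due to Wu et al. (2020). As we recall it, their analysis also contains the count $s(1+\omega)+\kappa(1-\omega)$ used below, and we do not claim this count as ours. Budgets smaller than $s$ are also the setting of Kong et al. (2021).

### The Network 2NO-LISTA-CS

The update rule of Kong et al. (2022) is

$$x_{t+1}=(1-\beta_t-\alpha_t)x_t+\beta_tx_{t-1}+\alpha_tD^\top\eta_{\theta_t}\big(D(x_t+W(y-\Phi x_t))\big). \tag{2}$$

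The first layer has $\alpha_0=1$ and $\beta_0=0$.

## Our Error Decomposition for 2NO Networks

### From a General Basis to the Identity

The substitution $(x,\Phi,W)\mapsto(Dx,\Phi D^\top,DW)$ turns (2) into the same network with $D=I$ and preserves Euclidean errors. We impose all hypotheses after this substitution, and so write $D=I$. Proposition 2 explains why, and Remark 1 treats hypotheses imposed in the original coordinates.

### Separating the Momentum

Put $e_t=x_t-x_*$ and $M=I-W\Phi$. By (1), the argument of $\eta_{\theta_t}$ is $x_*+Me_t$. Hence

$$e_{t+1}=h_t+\beta_t(e_{t-1}-e_t),\qquad h_t=(1-\alpha_t)e_t+\alpha_t\big(\eta_{\theta_t}(x_*+Me_t)-x_*\big). \tag{3}$$

The triangle inequality handles the momentum term, so only $h_t$ needs an estimate. In the $\ell_1$ norm, surviving false positives cost one unit of $u$. We recover that unit with a norm that also charges for the largest false positive. We have not seen this norm used in earlier analyses.

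## Theoretical Analysis

We first fix the signal model and two definitions, and then state the theorem.

**Assumption 1 (Signal model)** *We have $x_0=0$ and $y=\Phi x_*$, where $x_*$ ranges over*

$$\mathcal X(B,s)=\{x:\ \|x\|_\infty\le B,\ \|x\|_0\le s\}.$$

Here $B>0$, and $s\ge1$ is an integer. Kong et al. describe $x_*$ as the solution of an $\ell_1$-regularized problem, but their Definition 2 presupposes $y=\Phi x_*$. This is the model of the analyses they build on. We write

$$E_t=\sup_{x_*\in\mathcal X(B,s)}\|e_t\|_1 .$$

**Definition 1 (Chen et al. 2018; Liu et al. 2019)** *The generalized mutual coherence $\mu=\mu(\Phi)$ is the infimum of $\max_{i\ne j}|(W\Phi)_{ij}|$ over all $W$ for which $W\Phi$ has unit diagonal. The set of minimizers is $\mathcal W(\Phi)$.*

We keep the absolute values of Chen et al., which are missing from the formula printed by Kong et al.

**Definition 2 (after Wu et al. 2020)** *Fix integer budgets $k_1,k_2,\ldots\ge0$. Call $\Gamma\ge0$ admissible at layer $t$ if the threshold $\theta_t=\Gamma\mu E_t$ gives*

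$$|\operatorname{supp}(x_{t+1})\setminus\operatorname{supp}(x_*)|\le k_{t+1}\quad\text{for all }x_*\in\mathcal X(B,s).$$

*When an admissible value exists, $\omega_{t+1}$ is the least one.*

Kong et al. count false positives through an auxiliary vector $\check x_{t+1}$, which equals $x_{t+1}$ off the true support. They print a supremum over $\Gamma$. That supremum is already infinite at $t=0$, so it must be read as above.

A least value exists because a nonzero entry stays nonzero under small changes of $\Gamma$, which makes the admissible set closed. Off the true support, the argument of $\eta_{\theta_t}$ has modulus at most $\mu E_t$ when $W\in\mathcal W(\Phi)$. All $\Gamma\ge1$ therefore give the same entries there, and so $0\le\omega_{t+1}\le1$.

**Theorem 1 (Linear Convergence)** *Let Assumption 1 hold, let $W\in\mathcal W(\Phi)$, and suppose that $\theta_t=\omega_{t+1}\mu E_t$ for all $t\ge0$. Put*

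$$u_0=\sup_{t\ge1}\{1-(s-k_t)(1-\omega_t)\},$$

*and let $u$ satisfy one of the following:*

*(a) $u\ge u_0+1$, with arbitrary budgets;*

*(b) $u\ge u_0$, with $k_t<s$ for all $t$.*

*Put $c=(2s+u-1)\mu$ and $\hat\beta=\sup_t|\beta_t|$. Suppose that*

$$\frac{1-u}{2}+\frac1{2\mu^2+2\mu}\le s<\frac{1-u}{2}+\frac1{2\mu},\qquad \frac1{(\mu+1)c}\le k\le1,$$

$$\frac1{\mu+1}\le\alpha_t\le kc\quad(t\ge1),\qquad \hat\beta\le\frac{(1-k)c^4}{c^2+1}.$$

*Then $c<1$, and for every $x_*\in\mathcal X(B,s)$ and $t\ge0$,*

$$\|x_{t+1}-x_*\|_2\le c^{2t+1}sB\le c^{2t}sCB,\qquad C=c+\frac{\hat\beta}{c^2}. \tag{4}$$

The proof is in Appendix A. The parameter ranges and the last bound in (4) are exactly those of Kong et al. (2022, Theorem 2). The middle bound shows that the term $\hat\beta/c^2$ can be dropped.

In case (b) we have $u_0\le1$, so every $u\ge1$ is allowed. Proposition 1 below rules out every $u\in[0,1)$ that depends only on $s$ and the budgets. For budgets below $s$, Theorem 1 thus covers *every* nonnegative definition of $u$ of that kind under which the published statement is true. It also covers smaller values, down to $u_0$, when the $\omega_t$ stay below $1$. We do not claim that the dependence of $u_0$ on $\omega_t$ is optimal, or that case (a) is.

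The exponent $2$ comes from the product $\alpha_tc\le c^2$ and does not by itself indicate acceleration. Indeed, the condition on $s$ says that $1/(1+\mu)\le c<1$, which gives $c(1-c)\le\mu$. For $u\ge1$, it follows that $c^2\ge c-\mu\ge(2s-1)\mu$, which is the known rate of LISTA.

## Limiting Examples

We test the formulation of Theorem 1 on two examples. Both are verified in Appendix B.

### The Size of the Parameter $u$

**Proposition 1 (Sharpness)** *Fix $s\ge1$, budgets $k_t<s$ and $u\in[0,1)$. There is an instance with $D=I$ and $u_0=1$ that satisfies all hypotheses of Theorem 1 except the lower bound on $u$, and for which both bounds in (4) fail for all large $t$.*

### The Role of the Basis

**Proposition 2 (Dependence on the Basis)** *For any $\Phi$ and $W$ with $m<n$, there are an orthogonal $D$ and a $1$-sparse $x_*\in\mathcal X(B,s)$ such that (2), started at $x_0=0$, satisfies $\|x_t-x_*\|_2\ge B/\sqrt n$ for all $t$. This holds for all step sizes, momentum coefficients and thresholds.*

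Sparsity of $x_*$ and incoherence of $\Phi$ therefore cannot give convergence for every $D$. One must either pass to the basis $D$, as we did, or let $u$ depend on $D$, as in Remark 1.

## Conclusion and Further Work

We derived the linear convergence of 2NO-LISTA-CS from one coordinatewise estimate and a scalar induction. We also made $u$ explicit and found its best nonnegative constant value for budgets below $s$. It remains to determine the optimal $u$ for larger budgets and for $\omega_t<1$.

## Appendix A: Proof of Theorem 1

The hypotheses give $0<c<1$, and $0\le1-\alpha_t\le\alpha_t\mu$ for all $t\ge0$. Put

$$q=2s+u_0-1=\sup_{t\ge1}\{s(1+\omega_t)+k_t(1-\omega_t)\}.$$

For a signal with support $S$, we measure errors in the norm

$$N(v)=\begin{cases}\|v\|_1&\text{in case (a)},\\[2pt] \max\Big\{\|v\|_1,\ \dfrac q{2s}\big(\|v\|_1+\|v_{S^c}\|_\infty\big)\Big\}&\text{in case (b)}.\end{cases}$$

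Let $N_t=\sup_{x_*}N(e_t)$, so that $E_t\le N_t$. In case (b) we have $q\le2s$, so $N_0\le sB$ in both cases.

**Step 1: one coordinate.** Fix $t$ and $x_*$. Abbreviate $e=e_t$, $\omega=\omega_{t+1}$, $\kappa=k_{t+1}$, $R=N_t$ and $g=h_t/(\alpha_t\mu)$.

The matrix $M$ has zero diagonal and entries of modulus at most $\mu$, so $|(Me)_i|\le\mu(\|e\|_1-|e_i|)$. On $S$ we use $|\eta_\theta(a)-a|\le\theta$, and off $S$ we use $|\eta_\theta(a)|=(|a|-\theta)_+$. Since $1-\alpha_t\le\alpha_t\mu$ and $\|e\|_1\le E_t\le R$, equation (3) gives

$$\begin{aligned}
|g_i|&\le|e_i|+\big(\|e\|_1-|e_i|+\omega E_t\big)\le\|e\|_1+\omega R &&(i\in S),\\
|g_i|&\le|e_i|+\big(\|e\|_1-|e_i|-\omega E_t\big)_+\le\max\{|e_i|,(1-\omega)R\}&&(i\notin S).
\end{aligned}\tag{5}$$

**Step 2: one layer.** Let $T=S\cup\operatorname{supp}(x_{t+1})$, so that $|T\setminus S|\le\kappa$. Let $g_T$ be $g$ with its entries outside $T$ set to zero. We claim that $N(g_T)\le cR/\mu$.

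In case (a), summing (5) gives

$$\|g_T\|_1\le s(1+\omega)R+\kappa(1-\omega)R+\|e\|_1\le(q+1)R\le cR/\mu.$$

In case (b), put $z=(2-\omega)R-\|e\|_1$, so that $z\ge(1-\omega)R\ge0$. Since $2s/q\le2/(1+\omega)\le2-\omega$, the bound $N(e)\le R$ gives $|e_i|\le z$ off $S$. By (5), therefore, $|g_i|\le2R-z$ on $S$ and $|g_i|\le z$ off $S$. Using $\kappa+1\le s$, we obtain

$$\|g_T\|_1\le2sR-(s-\kappa)z\le qR,\qquad \|g_T\|_1+z\le2sR.$$

Thus $N(g_T)\le qR\le cR/\mu$, which proves the claim.

**Step 3: all layers.** The error $e_{t+1}$ vanishes outside $T$, and setting entries to zero does not increase $N$. Restricting (3) to $T$ and taking the supremum over $x_*$ gives $N_1\le cN_0$ and, for $t\ge1$,

$$N_{t+1}\le(\alpha_tc+\hat\beta)N_t+\hat\beta N_{t-1}.$$

The bound $N_t\le c^{2t-1}sB$ holds for $t=0$ and $t=1$. If it holds at $t-1$ and $t$, then

$$N_{t+1}\le\Big(kc^2+\hat\beta\,\frac{c^2+1}{c^2}\Big)c^{2t-1}sB\le\big(kc^2+(1-k)c^2\big)c^{2t-1}sB=c^{2t+1}sB.$$

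Since $\|e_{t+1}\|_2\le N_{t+1}$ and $c\le C$, this proves (4). ∎

**Remark 1 (Original coordinates).** Keep a general orthogonal $D$ in (2), but impose the sparsity, coherence, threshold and budget conditions on $x_*$, $\Phi$, $W$ and $x_t$ themselves. Let $d=\max_i\sum_j|D_{ji}|$. Each entry of $D^\top\eta_\theta(Dv)-v$ has modulus at most $d\theta$, so Step 1 gives $|g_i|\le(1+d\omega)E_t$ for every $i$. Sum over $T$ and apply Step 3 with the $\ell_1$ norm. This proves (4) with (a) and (b) replaced by the condition $2s+u-1\ge\sup_t(s+k_t)(1+d\omega_t)$.

## Appendix B: Proofs of the Propositions

**Proof of Proposition 1.** Let $\mu\in(0,1)$ solve $(2s+u-1)\mu(1+\mu)=1$, so that $c=1/(1+\mu)$. Take $k=1$, $\beta_t=0$, and $\alpha_t=c$ for $t\ge1$. These choices satisfy the conditions on $s$, $k$, $\alpha_t$ and $\hat\beta$.

*The matrices.* Let $H=\{1,\ldots,2s\}$ and $n\ge2s+1+\mu^{-2}$. Choose a nonnegative $w\in\mathbb{R}^{n-1}$ that vanishes on $H$ and has $\|w\|_2=1$ and $\|w\|_1=1/\mu$. The matrix $\Phi=[\,I_{n-1},-w\,]$ has unit columns, and its kernel is spanned by $v=(w,1)$. A matrix $G$ has the form $W\Phi$ exactly when $Gv=0$.

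If such a $G$ has unit diagonal, then $\sum_{j<n}G_{nj}w_j=-1$. Hence $\mu(\Phi)\ge\mu$. Conversely, let $G$ be block diagonal with respect to $H$ and $H^c$, with unit diagonal and off-diagonal entries

$$G_{ij}=-\mu\quad(i,j\in H),\qquad G_{ij}=-\frac{v_i}{\|v\|_1-v_i}\quad(i,j\in H^c).$$

Then $Gv=0$. All off-diagonal entries have modulus at most $\mu$, because $v_i\le1$ and $\|v\|_1=1+1/\mu$. So $\mu(\Phi)=\mu$, and $G=W\Phi$ for some $W\in\mathcal W(\Phi)$.

*The trajectory.* Put $\rho=(2s-1)\mu\le c<1$, and define $r_0=B$ and $r_{t+1}=(1-\alpha_t+\alpha_t\rho)r_t$. Let $S=\{1,\ldots,s\}$. We prove by induction that:

- no signal has a false positive in $x_t$;
- $E_t=sr_t$;
- the signal $x_*=B\mathbf 1_S$ has error $e_t=-r_t\mathbf 1_S$.

These statements hold at $t=0$. Assume them at $t$. For $x_*=B\mathbf 1_S$, the vector $Me_t$ equals $-(s-1)\mu r_t$ on $S$ and $-\mu E_t$ on $H\setminus S$. Any $\Gamma<1$ therefore creates $s>k_{t+1}$ false positives, whereas $\Gamma=1$ creates none for any signal. Hence $\omega_{t+1}=1$ and $\theta_t=s\mu r_t$.

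The thresholded entries on $S$ equal $B-\rho r_t\ge0$, so $e_{t+1}=-r_{t+1}\mathbf 1_S$. For an arbitrary signal, summing (3) over its support gives

$$\|e_{t+1}\|_1\le(1-\alpha_t)E_t+\alpha_t\big((s-1)\mu E_t+s\theta_t\big)=sr_{t+1}.$$

This completes the induction and shows that $u_0=1$.

For $t\ge1$ we have $1-\alpha_t+\alpha_t\rho=2s\mu c$. The signal $B\mathbf 1_S$ thus has

$$\|e_{t+1}\|_2=\sqrt s\,\rho B\,(2s\mu c)^t.$$

Since $u<1$, we have $2s\mu c>c^2$, and both bounds in (4) fail for all large $t$. ∎

**Proof of Proposition 2.** Since $W$ has fewer columns than rows, there is a unit vector $v$ with $v^\top W=0$. Choose an orthogonal $D$ whose first row is $v^\top$. Multiplying (2) by $v^\top$ gives

$$v^\top x_{t+1}=(1-\beta_t-\alpha_t)v^\top x_t+\beta_tv^\top x_{t-1}+\alpha_t\eta_{\theta_t}(v^\top x_t).$$

Hence $v^\top x_t=0$ for all $t$. Pick $i$ with $|v_i|\ge1/\sqrt n$, and let $x_*$ be $B$ times the $i$-th coordinate vector. Then $\|x_t-x_*\|_2\ge|v^\top x_*|\ge B/\sqrt n$. ∎
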